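# Approximation ratios below 3 for the robust facility leasing problem

Claude

*Autonomous unpublished manuscript*

**Abstract** In the robust facility leasing problem (RFLE), $n$ clients arrive in a metric space during $T$ time periods, and facilities can be leased under $K$ lease types. All but $q$ clients must be served by a facility that is under lease when they arrive, and the sum of the leasing and serving costs is to be minimized. The best ratio known so far is 3, even for $q=0$. We give a deterministic 2.641-approximation algorithm for arbitrary $q$. When $q$ is a fixed constant, which includes the ordinary facility leasing problem, we give a randomized algorithm with expected ratio 2.443. Both algorithms run in time polynomial in $T$ and the input size, and both allow linear penalties. They first align the leases with nested time grids, which multiplies the leasing cost by less than $1+1/\ln 2$. The second algorithm then rounds a linear program by building many integral solutions at once.

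**Keywords** Facility leasing problem · Outliers · Approximation algorithm · Primal–dual · LP rounding

## 1 Introduction

The uncapacitated facility location problem (UFLP) asks for a set of facilities in a metric space that minimizes the opening cost plus the distances from the clients to their nearest open facilities. Jain and Vazirani [11] gave a primal–dual 3-approximation algorithm for it. Cost scaling and greedy augmentation [3,6,14] led to better ratios, and Li [12] reached 1.488. The hardness threshold is about 1.463 [6], and recent preprints [7,18] approach it arbitrarily closely.

Charikar et al. [4] introduced two variants in which some clients may stay unserved. In the robust variant, up to $q$ clients are rejected free of charge. In the variant with penalties, each unserved client incurs a given cost. They obtained the ratio 3 for both. For the robust variant, Jain et al. [10] improved it to 2. Luo [13] recently improved it to 1.52 by showing that greedy augmentation remains valid in the presence of outliers, and obtained 1.853 when facilities and clients have priorities.

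In the facility leasing problem (FLE) of Anthony and Gupta [1], clients arrive over time and facilities are rented for limited durations. Nagarajan and Williamson [17] gave a 3-approximation algorithm for the FLE. The same ratio was proved by de Lima et al. [5] for the FLE with penalties, and by Han et al. [9] for the robust facility leasing problem (RFLE). To our knowledge, no smaller ratio is known for any of these three problems. All three algorithms buy three consecutive leases for each selected facility, apart from at most two exceptional ones. They therefore lose a factor of 3 on the leasing cost itself. Greedy augmentation cannot repair this loss, because it only trades additional leasing cost for serving cost.

In this work, we improve the ratio for all three problems. Call the lease lengths *divisible* if, of any two lengths, the larger is a multiple of the smaller. We prove the following ratios, with or without penalties.

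| Number of outliers | Previous ratio | Arbitrary lengths | Divisible lengths |
|---|---|---|---|
| arbitrary $q$ (deterministic, Theorem 6) | 3 [9] | **2.641** | 2.375 |
| fixed $q$, including $q=0$ (in expectation, Theorem 9) | 3 [5,9,17] | **2.443** | 2.187 |

Our first step replaces the tripling of leases by an alignment with nested time grids. Alignment at the price of a constant factor goes back to the interval model of Meyerson [16]. We need a factor below 3, and we get it by optimizing both the offset and the base of the grids. The rounding of lengths to powers of two times a well-chosen base is known from inventory theory [19] and from real-time scheduling [8], where the expression $K(2^{1/K}-1)$ used below also appears. On the aligned instance, our first algorithm combines the primal–dual method of [4,9,11,17] with augmentation, in the way Luo [13] treats priorities.

The second algorithm needs a rounding procedure that respects time intervals, essentially preserves the leasing cost, and loses less than 3 on the serving cost. Such procedures are known when there are no time intervals (see [2,18]). Ours works differently from those. It scans the fractional leases from long to short and hands each copy of a lease to one of many integral solutions, chosen at random among those that are far from the lease. The preference for distant solutions is in the spirit of online facility location [15]. We show that the serving cost grows by a factor of at most $17/7$, up to a small additive error.

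Section 2 defines the problem and develops the alignment and the augmentation. Section 3 gives the 2.641-approximation algorithm, and Section 4 gives the refined algorithm for fixed $q$. Section 5 discusses what remains open.

## 2 Preliminaries

An instance consists of a set $F$ of facility locations, a set $\mathcal D$ of $n$ clients, a metric $c$ on $F\cup\mathcal D$, time periods $1,\dots,T$, and an integer $0\le q<n$. Client $j$ arrives in period $t_j$. Lease type $k\in\{1,\dots,K\}$ has a positive integer length $l_k$. A *lease* $(i,k,s)$, with $s\in\{1,\dots,T\}$, keeps location $i$ open during $[s,s+l_k)$. It costs $f_i^k\ge0$, whatever the start time $s$. We also give each client a penalty $p_j\in[0,\infty]$.

For a set $S$ of leases, let $f(S)$ be its total cost, and put

$$
v_j(S)=\min\Big(\{p_j\}\cup\{c_{ij}:(i,k,s)\in S,\ t_j\in[s,s+l_k)\}\Big).
$$

Let $C(S)$ be the sum of the $n-q$ smallest values $v_j(S)$. The goal is to minimize $f(S)+C(S)$, and $OPT$ denotes the minimum. The RFLE of [9] is the case where all penalties are infinite. The FLE with penalties is the case $q=0$. All finite data are rational. As in [9], all leases are listed explicitly, so "polynomial" means polynomial in $T$ and the input size.

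All lengths of at least $T$ are equivalent. We replace them by a common value in $[T,2T)$ that is a multiple of the largest length below $T$, if there is one. Thus we may assume $l_k<2T$, and divisible lengths stay divisible. Define

$$
\kappa=\begin{cases}2,&\text{if the lengths are divisible,}\\[2pt] 1+\dfrac1{K(2^{1/K}-1)},&\text{otherwise.}\end{cases}
$$

Since $\ln2<K(2^{1/K}-1)\le1$, we have $2\le\kappa<1+1/\ln2<2.4427$.

A *grid system* $\mathcal G$ consists of an offset $u$ and widths $\hat l_k\in(0,l_k]$ such that, of any two widths, the larger is an integer multiple of the smaller. The *cells* of type $k$ are the nonempty sets

$$
\{1,\dots,T\}\cap[u+z\hat l_k,\ u+(z+1)\hat l_k),\qquad z\in\mathbb Z.
$$

A *block* is a triple $a=(i,k,J_a)$, where $i\in F$ and $J_a$ is a cell of type $k$. We write $f_a=f_i^k$ and $c_{aj}=c_{ij}$. Block $a$ is *eligible* for client $j$ if $t_j\in J_a$. Buying $a$ means buying the lease $(i,k,\min J_a)$, which is open throughout $J_a$. In this way we regard sets of blocks as sets of leases.

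We order the blocks by non-increasing width, breaking ties in a fixed way. The grids are nested, so

$$
a\text{ precedes }a'\ \text{ and }\ J_a\cap J_{a'}\neq\emptyset\quad\Longrightarrow\quad J_{a'}\subseteq J_a.\tag{1}
$$

For a set $O$ of leases, let $O^{\mathcal G}$ consist of the blocks $(i,k,J)$ such that $J$ meets $[s,s+l_k)$ for some $(i,k,s)\in O$. If a lease of $O$ can serve $j$, then $O^{\mathcal G}$ contains a block that is eligible for $j$ and has the same location and cost.

**Lemma 1** *One can list $O(KT^2)$ grid systems in polynomial time such that, for every set $O$ of leases, some listed system $\mathcal G$ satisfies $f(O^{\mathcal G})\le\kappa f(O)$.*

*Proof* We first choose random widths with $\mathbb E[l_k/\hat l_k]\le\kappa-1$ for all $k$. For divisible lengths, take $\hat l_k=l_k$.

Otherwise, list the numbers $2^zl_k$ ($z\in\mathbb Z$, $1\le k\le K$), with multiplicity, as a non-decreasing sequence $(b_r)_{r\in\mathbb Z}$. Then $b_{r+K}=2b_r$, and the numbers $\pi_r=b_r/b_{r-1}-1\ge0$ have period $K$. Since $\prod_{r=1}^K(1+\pi_r)=2$, the AM–GM inequality gives

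$$
\Pi:=\sum_{r=1}^K\pi_r\ge K(2^{1/K}-1).
$$

Choose a residue $r$ modulo $K$ with probability $\pi_r/\Pi$. Let $\hat l_k$ be the largest number of the form $2^zb_r$ that is at most $l_k$.

Fix $k$, and let $h$ be the last index with $b_h=l_k$. For $h-K<r\le h$, the residue of $r$ gives $\hat l_k=b_r$. Hence

$$
\mathbb E\Big[\frac{l_k}{\hat l_k}\Big]=\frac{l_k}{\Pi}\sum_{r=h-K+1}^{h}\Big(\frac1{b_{r-1}}-\frac1{b_r}\Big)=\frac{l_k}{\Pi}\Big(\frac2{l_k}-\frac1{l_k}\Big)=\frac1\Pi\le\kappa-1.
$$

Now choose $u$ uniformly modulo the largest width. Given the widths, the interval $(s,s+l_k)$ contains $l_k/\hat l_k$ grid points of type $k$ in expectation. So each lease meets at most $\kappa$ cells of its type in expectation, and $\mathbb E f(O^{\mathcal G})\le\kappa f(O)$.

It remains to list the outcomes. There are at most $K$ width vectors, and all widths lie in $(1/2,2T)$. As $u$ varies, the cells change only at values congruent to one of $1,\dots,T$ modulo the smallest width. There are at most $4T^2$ such values modulo the largest width. We list these values and one offset between each two consecutive ones. □

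Both algorithms end with the following procedure of [3,6].

**Procedure Augment$(S)$.** Add all leases of cost zero to $S$. Then, as long as some lease $o\notin S$ satisfies $(C(S)-C(S\cup\{o\}))/f_o>1$, add a lease that maximizes this ratio.

The next lemma is essentially the augmentation bound with outliers of Luo [13]. We include a proof for our setting.

**Lemma 2** *Let $S$ and $O$ be sets of leases with $C(S),C(O)<\infty$, and let $w\in(0,1]$. The output of Augment$(S)$ has total cost at most*

$$
f(S)+wC(S)+\ln(1/w)\,f(O\setminus S)+(1-w)C(O).
$$

*Proof* We first show that every $S'\supseteq S$ satisfies

$$
\sum_{o\in O\setminus S'}\big(C(S')-C(S'\cup\{o\})\big)\ge C(S')-C(O).\tag{2}
$$

Let $A$ and $A^*$ be sets of $n-q$ clients attaining $C(S')$ and $C(O)$. Let $\pi:A^*\to A$ be a bijection that fixes every client of $A\cap A^*$. Group the clients of $A^*$ by the lease of $O$ that attains $v_j(O)$, with one further group for those who pay their penalty.

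For each group $B$, the set $(A\setminus\pi(B))\cup B$ has $n-q$ clients. If $B$ belongs to the lease $o$, it follows that

$$
\sum_{j\in B}\big(v_{\pi(j)}(S')-v_j(O)\big)\le C(S')-C(S'\cup\{o\}).
$$

For the penalty group, the same exchange needs no new lease, so the sum is at most 0. Adding over all groups proves (2).

Put $F_0=f(O\setminus S)$, and let $\gamma=C(S')-C(O)$ for the current set $S'$. If $F_0=0$, then adding the free leases already gives $C(S')\le\min\{C(S),C(O)\}$. Later steps decrease the total cost, so the lemma follows.

Suppose $F_0>0$. Define the increasing concave function

$$
\psi(\gamma)=\begin{cases}\gamma,&\gamma\le F_0,\\ F_0+F_0\ln(\gamma/F_0),&\gamma>F_0.\end{cases}
$$

By (2), each greedy step has ratio at least $\max\{1,\gamma/F_0\}=1/\psi'(\gamma)$. By concavity, $f(S')+\psi(\gamma)$ never increases. At termination, (2) gives $\gamma\le F_0$, so $\psi(\gamma)=\gamma$. The final cost is therefore at most

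$$
f(S)+C(O)+\psi\big(C(S)-C(O)\big).
$$

The tangent to $\psi$ at $F_0/w$ gives $\psi(\gamma)\le F_0\ln(1/w)+w\gamma$, which completes the proof. □

By Lemma 2, it suffices to find a set $S$ for which $f(S)+wC(S)$ is small. For a grid system and a constant $\lambda$, consider the linear program

$$
\begin{aligned}
\min\quad&\sum_a f_ay_a+\lambda w\sum_j\Big(\sum_{a:\,t_j\in J_a}c_{aj}x_{aj}+p_jz_j\Big)\\
\text{s.t.}\quad&\sum_{a:\,t_j\in J_a}x_{aj}+z_j+\bar z_j=1&&\forall j,\\
&x_{aj}\le y_a&&\forall a,j\text{ with }t_j\in J_a,\\
&\sum_j\bar z_j\le q,\\
&0\le x_{aj},y_a,z_j,\bar z_j\le1.
\end{aligned}\tag{3}
$$

Here $y_a$ buys block $a$, $x_{aj}$ assigns $j$ to it, $z_j$ pays the penalty of $j$, and $\bar z_j$ rejects $j$. If $p_j=\infty$, we fix $z_j=0$ and omit its cost term. Section 3 uses dual ascent with $\lambda=3$. Section 4 rounds a primal solution with $\lambda=17/7$.

## 3 A primal–dual 2.641-approximation algorithm

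We state the algorithm in Section 3.1, prove its feasibility in Section 3.2, and bound its cost in Section 3.3.

### 3.1 The algorithm

As in [4,9], we guess the most expensive lease of an optimal solution, and we stop the dual ascent when enough clients are served. As in [9], the last block that is opened takes no part in the pruning.

**Algorithm 1** (with a rational parameter $w\in(0,1]$)

Run Phases 1–3 for every lease $g$ and every grid system of Lemma 1. Return the cheapest among the resulting solutions and the empty set.

**Phase 1. Raising the budgets.**

*Step 1.0.* Discard all blocks with $f_a>f_g$. Put $p'_j=v_j(\{g\})$ and $\mathcal T=\emptyset$. Every client is *active* and has budget $\alpha_j=0$. Throughout, let $\beta_{aj}=\max\{\alpha_j-3wc_{aj},0\}$ if $a$ is eligible for $j$, and $\beta_{aj}=0$ otherwise. Client $j$ *contributes* to $a$ if $\beta_{aj}>0$.

*Step 1.1.* Raise a common value $\theta$ from 0, keeping $\alpha_j=\theta$ for all active clients. Handle the following events one at a time. Events 1 and 2 take precedence over Event 3, and $\theta$ rises only when no event is pending.

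- *Event 1.* An active client $j$ has $\alpha_j=3wp'_j$. Freeze $j$.
- *Event 2.* An active client $j$ has $\alpha_j\ge3wc_{aj}$ for an eligible block $a\in\mathcal T$. Freeze $j$ and call $a$ its *witness*.
- *Event 3.* A block $a\notin\mathcal T$ has $\sum_j\beta_{aj}=f_a$. Add $a$ to $\mathcal T$ and set $\theta_a=\theta$.

*Step 1.2.* Stop as soon as $n-q$ clients are frozen, and call their set $A$. Let $a^*$ be the last block added to $\mathcal T$. If $\mathcal T=\emptyset$, ignore $a^*$ below.

**Phase 2. Selecting the leases.**

*Step 2.1.* Start with $\mathcal I=\emptyset$ and scan $\mathcal T\setminus\{a^*\}$ in the block order. Add a block to $\mathcal I$ unless it shares a contributing client with a block already in $\mathcal I$.

*Step 2.2.* Put $S=\mathcal I\cup\{a^*,g\}$.

**Phase 3. Augmenting.** Run Augment$(S)$.

### 3.2 Feasibility

The blocks with the location and type of $g$ are not discarded, and they cover all periods. So no budget can rise forever. Phase 1 terminates after at most one event per client and one per block.

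**Lemma 3** *At the end of Phase 2, the following hold.*

(a) *Every remaining block $a$ satisfies $\sum_j\beta_{aj}\le f_a$, with equality if $a\in\mathcal T$. Every client satisfies $\alpha_j\le3wp'_j$.*

(b) *If $j$ contributes to $a\in\mathcal T$, then $\alpha_j\le\theta_a$. If moreover $a\ne a^*$, then $j\in A$.*

(c) *Every $j\in A$ satisfies $w\,v_j(S)\le\alpha_j$. In particular, $C(S)<\infty$.*

*Proof* Once $a$ enters $\mathcal T$, all its active contributors are frozen before $\theta$ rises or another block enters $\mathcal T$. Event 2 also prevents any further client from becoming a contributor. So the contributions to $a$ never change again. Together with Events 1 and 3, this gives (a) and (b).

For (c), consider three cases.

- **Case 1** Client $j$ was frozen by Event 1. Since $g\in S$, we have $wv_j(S)\le wp'_j\le\alpha_j$.
- **Case 2** The witness $a$ of $j$ lies in $\mathcal I\cup\{a^*\}$. Then $wv_j(S)\le wc_{aj}\le\alpha_j$.
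- **Case 3** The witness $a$ was skipped in Step 2.1. Then some client $j'$ contributes to $a$ and to an earlier block $a'\in\mathcal I$. Both cells contain $t_{j'}$, so (1) gives $t_j\in J_a\subseteq J_{a'}$. Thus $a'$ is eligible for $j$. By (b), $\alpha_{j'}\le\theta_a\le\alpha_j$. Hence
$$
3wv_j(S)\le3w(c_{aj}+c_{aj'}+c_{a'j'})\le\alpha_j+2\alpha_{j'}\le3\alpha_j.
$$

□

### 3.3 The approximation ratio

We first compare the solution with the budgets.

**Lemma 4**

$$
f(S)+wC(S)\le\sum_{j\in A}\alpha_j+2f_g.
$$

*Proof* By Lemma 3(a) and (b), $f(\mathcal I)=\sum_{j\in A}\sum_{a\in\mathcal I}\beta_{aj}$. A client contributes to at most one block of $\mathcal I$. If $j$ contributes to $a\in\mathcal I$, then

$$
\beta_{aj}+wv_j(S)\le\alpha_j-3wc_{aj}+wc_{aj}\le\alpha_j.
$$

For the other clients of $A$, use Lemma 3(c). Summing gives $f(\mathcal I)+wC(S)\le\sum_{j\in A}\alpha_j$. Finally, $a^*$ and $g$ each cost at most $f_g$. □

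Next we compare the budgets with an optimal solution $O$. If $O=\emptyset$, Algorithm 1 is optimal. Otherwise, let $g$ be a most expensive lease of $O$, and put

$$
O'=O\setminus\{g\},\qquad F'=f(O'),\qquad C^*=C(O).
$$

Consider the run with this $g$ and with a listed system $\mathcal G$ such that $f((O')^{\mathcal G})\le\kappa F'$.

**Lemma 5** *In this run,*

$$
\sum_{j\in A}\alpha_j\le\kappa F'+3wC^*.
$$

*Proof* Let $A^*$ be a set of $n-q$ clients attaining $C^*$. The clients outside $A$ have the largest budgets, so $\sum_{j\in A}\alpha_j\le\sum_{j\in A^*}\alpha_j$.

Take $j\in A^*$. If $v_j(O)$ is attained by the penalty or by $g$, then $\alpha_j\le3wp'_j=3wv_j(O)$. Otherwise, some block $a\in(O')^{\mathcal G}$ is eligible for $j$ and has $c_{aj}=v_j(O)$. This block was not discarded, and $\alpha_j\le\beta_{aj}+3wv_j(O)$.

Summing over $A^*$ and applying Lemma 3(a) gives $\sum_{j\in A^*}\alpha_j\le f((O')^{\mathcal G})+3wC^*$. □

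**Theorem 6** *For arbitrary $q$, with or without penalties, Algorithm 1 is a deterministic polynomial-time algorithm for the RFLE with ratio*

$$
\rho=\max\{\kappa+\ln(1/w),\ 1+2w\}.
$$

*With $w=0.8205$, the ratio is at most 2.641. For divisible lengths and $w=11/16$, it is at most 2.375.*

*Proof* There are polynomially many runs, and each takes polynomial time. In the run above, $g\in S$, so $f(O\setminus S)\le F'$. By Lemmas 2, 4 and 5, the final cost is at most

$$
(\kappa+\ln(1/w))F'+(1+2w)C^*+2f_g\le\rho\,(F'+C^*+f_g)=\rho\cdot OPT,
$$

because $\rho\ge\kappa\ge2$. The numerical bounds follow from $\kappa<2.4427$, $\ln(1/0.8205)<0.1979$ and $\ln(16/11)<0.375$. □

## 4 A refined 2.443-approximation algorithm for a fixed number of outliers

Algorithm 1 pays $\ln(1/w)$ in the leasing factor to compensate for the factor 3 on the serving cost. We now lower that factor to $\lambda=17/7<1+1/\ln2$. For fixed $q$, we can try all $\binom nq$ sets of rejected clients and keep the best result. We therefore assume $q=0$ until Theorem 9.

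Let $\Gamma$ be the cost of the solution given by Theorem 6, so that $OPT\le\Gamma\le3\,OPT$. If $\Gamma=0$, we return that solution. Let $M=|F|KT$, which bounds the number of blocks. Given $\varepsilon>0$, choose an integer $N$, polynomial in $n$, $M$ and $1/\varepsilon$, such that

$$
\frac{(1+\lambda n)M}{N}+6n\sqrt{\frac{2\ln(4N)}N}\le\frac\varepsilon3.\tag{4}
$$

**Algorithm 2** (with parameters $w\in(0,1]$ and $\varepsilon>0$)

Run Phases 1–3 for every grid system of Lemma 1, and return the cheapest result.

**Phase 1. Solving the linear program.** Solve (3) with the additional constraints $y_a=0$ if $f_a>\Gamma$, and $x_{aj}=0$ if $c_{aj}>\Gamma$. Make $\lceil Ny_a\rceil$ copies of each block $a$.

**Phase 2. Distributing the copies.** Start with $S_1=\dots=S_N=\emptyset$. Process the copies in the block order. For a copy of $a$, do the following.

*Step 2.1.* For each $h$, let $D_h$ be the distance from the location of $a$ to the nearest block $a'\in S_h$ with $J_{a'}\supseteq J_a$. Put $D_h=\infty$ if there is no such block. Let $R=\max_hD_h$.

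*Step 2.2.* Draw $\tau$ uniformly from $[0.7R,R]$, with $\tau=\infty$ if $R=\infty$.

*Step 2.3.* Draw $h$ uniformly from $\{h:D_h\ge\tau\}$, and add the copy to $S_h$.

**Phase 3. Augmenting.** Run Augment$(S_h)$ for an index $h$ that minimizes $f(S_h)+wC(S_h)$.

Steps 2.2 and 2.3 together select each index with a rational probability that is computable in polynomial time.

From the viewpoint of one client, a copy is wasted if it joins a solution that already holds another of that client's copies. The following numerical lemma will balance the loss from wasted copies against the gain from the others.

**Lemma 7** *Let $\sigma,\nu\ge0$ and $e>0$. Put $Y=\sigma+e$ and $\Delta=\frac75\sigma+\frac7{17}e$, and let $Y\le R<\Delta/0.7$. Suppose that $\zeta,\chi,P\in[0,1]$ satisfy*

$$
\zeta\le\frac{10}3\Big(\frac\Delta R-0.7\Big),\qquad\chi\le\frac{10}3\Big(1-\frac YR\Big),\qquad P\le\zeta\,\frac{\nu+\chi}{1+\nu}.
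$$

*Then $(1-P)\sigma\ge Pe(3-\nu)/2$.*

*Proof* We may assume $\nu<3$. The inequality $0.7Y<\Delta$ forces $\sigma>0$, so we can scale to $\sigma=1$. Put $\mu=1+7e/8$. Since $(\nu+\chi)(3-\nu)\le(3+\chi)^2/4\le(9+7\chi)/4$, we have

$$
(1+\nu)P\Big(1+\frac{e(3-\nu)}2\Big)\le\nu+\zeta\Big(\mu\chi+\frac{9e}8\Big).
$$

It thus suffices to prove $\zeta(\mu\chi+9e/8)\le1$. The left side is at most $\frac{100}9L_1L_2$, where

$$
L_1=\frac\Delta R-0.7\ge0,\qquad L_2=\mu\Big(1-\frac YR\Big)+\frac{27e}{80}\ge0.
$$

The following combination does not depend on $R$:

$$
\mu YL_1+\Delta L_2=\mu(\Delta-0.7Y)+\frac{27e\Delta}{80}=\frac7{10}+\frac{2709}{3400}e-\frac{77}{680}e^2\le0.7+0.8e.
$$

By the AM–GM inequality, $L_1L_2\le(0.7+0.8e)^2/(4\mu Y\Delta)$. So it remains to check that $(0.7+0.8e)^2\le0.36\,\mu Y\Delta$. Using $\Delta\ge1.4+0.4e$, we get

$$
\begin{aligned}
0.36\,\mu Y\Delta-(0.7+0.8e)^2&\ge(0.504+1.089e+0.711e^2)-(0.49+1.12e+0.64e^2)\\
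&=0.014-0.031e+0.071e^2.
\end{aligned}
$$

This quadratic has negative discriminant, so it is positive. □

We now bound the serving cost of a fixed client $j$. Let $X_h$ be its distance to the nearest eligible block of $S_h$ at the end of Phase 2, with $X_h=\infty$ if there is none.

**Lemma 8** *Before Phase 2, fix $m_j\le N$ copies that are eligible for $j$, at distances $d_1\le\dots\le d_{m_j}\le\Gamma$ from $j$. The sum of the $m_j$ smallest values $X_h$ is always finite, and its expectation is at most*

$$
\lambda\sum_{r=1}^{m_j}d_r+6\Gamma\sqrt{2N\ln(4N)}.
$$

*Proof* The copies are numbered by distance, which need not be their processing order. At the moment when copy $r$ is processed,

$$
X_h\le d_r+D_h\quad\text{for all }h,\tag{5}
$$

$$
D_h\le d_r+d_{r'}\quad\text{if }S_h\text{ already holds copy }r'.\tag{6}
$$

Inequality (5) holds because a block attaining $D_h$ is eligible for $j$. For (6), the cells of both copies contain $t_j$. By (1), the cell of the earlier copy therefore contains that of the later one.

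For $r\le m\le m_j$, let $Z_r^m=1$ if copy $r$ joins a solution that already holds one of the copies $1,\dots,m$, and let $Z_r^m=0$ otherwise. Let $P_r^m$ be the probability of this event, conditioned on all placements before that of copy $r$. Let $\eta$ be the largest absolute value among the sums

$$
\sum_{r\le m}(Z_r^m-P_r^m),\qquad\sum_{r\le m}(Z_r^m-P_r^m)\frac{d_r}\Gamma\qquad(0\le m\le m_j).
$$

At most $2N$ of these sums are nonempty. In processing order, each consists of at most $N$ martingale differences bounded by 1. The Azuma–Hoeffding bound on the moment generating function then gives the standard maximal inequality $\mathbb E\eta\le\sqrt{2N\ln(4N)}$. The lemma thus follows from the case $m=m_j$ of the next claim.

**Claim** *Fix any outcome of Phase 2 and any $0\le m\le m_j$. Let $H$ be a set of $m$ indices containing every $h$ such that $S_h$ received one of the copies $1,\dots,m$. Then*

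$$
\sum_{h\in H}X_h\le\lambda\sum_{r\le m}d_r+6\Gamma\eta.
$$

*Proof of Claim.* We use induction on $m$, the case $m=0$ being trivial. Write $Z_r=Z_r^m$ and $P_r=P_r^m$. Call $h\in H$ *missed* if $S_h$ received none of the copies $1,\dots,m$. The number of missed indices is $U=\sum_{r\le m}Z_r$.

If $U=0$, then $\sum_{h\in H}X_h\le\sum_{r\le m}d_r$. If some missed $h$ has $X_h\le\lambda d_m$, apply the induction hypothesis to $m-1$ and $H\setminus\{h\}$. We may therefore assume that $U>0$ and that the mean $\bar X$ of $X_h$ over the missed indices exceeds $\lambda d_m$.

Some copy has $Z_r=1$. At its placement, (6) gives $0.7R\le2d_m$. So (5) gives $\bar X\le4\Gamma$. Define

$$
\sigma_r=\tfrac{10}7d_r,\qquad e_r=\bar X-\lambda d_r>0,
$$

$$
V=\sum_{r\le m}Z_re_r,\qquad W=\sum_{r\le m}(1-Z_r)\sigma_r,\qquad\omega=\frac WU.
$$

For each index of $H$ that is not missed, bound $X_h$ by the distance to the first of the copies $1,\dots,m$ that $S_h$ received. This gives

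$$
\sum_{h\in H}X_h\le\sum_{r\le m}(1-Z_r)d_r+U\bar X=\lambda\sum_{r\le m}d_r+V-W.\tag{7}
$$

We are done if $V\le W$. So assume $V>W$, which implies $0\le\omega<\bar X$. We show that every $r\le m$ satisfies

$$
(1-P_r)\sigma_r\ge P_r\,\frac{3e_r-\omega}2.\tag{8}
$$

Consider the values $D_h$ and $R$ just before copy $r$ is placed. Call $h$ *occupied* if $S_h$ then holds one of the copies $1,\dots,m$. The number $P_r$ is the average over $\tau$ of the fraction of occupied indices in $\{h:D_h\ge\tau\}$. We bound this number for our fixed outcome, so no conditioning on later placements is involved. Put

$$
Y=\bar X-d_r=\sigma_r+e_r,\qquad\Delta=d_r+\bar X/\lambda=\tfrac75\sigma_r+\tfrac7{17}e_r.
$$

By (5), the mean of $D_h$ over the missed indices is at least $Y$, so $R\ge Y$. By (6), every occupied index has $D_h\le d_r+d_m<\Delta$. If $0.7R\ge\Delta$, then $P_r=0$ and (8) holds. Assume from now on that $0.7R<\Delta$.

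Let $\nu U$ be the number of occupied indices with $D_h\ge0.7R$. For each of them, the first copy $r'\le m$ that it received has $Z_{r'}=0$. By (6), this copy has $d_{r'}\ge0.7R-d_r$, and hence $\sigma_{r'}\ge R-\sigma_r\ge e_r$. It follows that $W\ge\nu Ue_r$, that is,

$$
\omega\ge\nu e_r.\tag{9}
$$

Let $\varphi(\tau)$ be the fraction of the missed indices with $D_h\ge\tau$. Missed indices are never occupied. Given $\tau\in[0.7R,R]$, Step 2.3 therefore selects an occupied index with probability at most

$$
\frac\nu{\nu+\varphi(\tau)}\le\frac{\nu+1-\varphi(\tau)}{1+\nu},
$$

where the left side is read as 0 if $\nu=0$. For $\tau\ge\Delta$, the probability is 0.

For $\tau$ uniform in $[0.7R,R]$, put $\zeta=\Pr[\tau<\Delta]$ and $\chi=\mathbb E[1-\varphi(\tau)]$. The function $1-\varphi$ is non-decreasing, so its mean over $\tau<\Delta$ is at most $\chi$. Thus $P_r\le\zeta(\nu+\chi)/(1+\nu)$. Moreover,

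$$
\zeta\le\frac{\Delta-0.7R}{0.3R},\qquad\chi\le\frac1{0.3R}\int_0^R(1-\varphi(\tau))\,d\tau\le\frac{R-Y}{0.3R}.
$$

The last step uses that $\int_0^R\varphi(\tau)\,d\tau$ is the mean of $D_h$ over the missed indices. Lemma 7 and (9) now give (8).

Finally, $\omega U=W$ and (8) imply

$$
\begin{aligned}
\frac32(V-W)&=\sum_{r\le m}\Big(Z_r\frac{3e_r-\omega}2-(1-Z_r)\sigma_r\Big)\\
&\le\sum_{r\le m}(Z_r-P_r)\Big(\frac{3e_r-\omega}2+\sigma_r\Big)\\
&=\frac{3\bar X-\omega}2\sum_{r\le m}(Z_r-P_r)-\frac{31}{14}\sum_{r\le m}(Z_r-P_r)d_r\\
&\le9\Gamma\eta,
\end{aligned}
$$

where we used $0\le\omega<\bar X\le4\Gamma$. Together with (7), this proves the claim and the lemma. □

**Theorem 9** *For every fixed $q$ and every $\varepsilon>0$, with or without penalties, Algorithm 2 applied to all choices of the rejected clients is a randomized polynomial-time algorithm for the RFLE. It always returns a feasible solution, and its expected ratio is at most*

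$$
\max\Big\{\kappa+\ln(1/w),\ 1+\frac{10}7w\Big\}+\varepsilon.
$$

*With $\varepsilon=10^{-4}$ and $w=1$, the ratio is at most 2.443. For divisible lengths, $\varepsilon=10^{-4}$ and $w=0.83$ give at most 2.187. In particular, these ratios hold for the FLE and for the FLE with penalties.*

*Proof* It suffices to treat $q=0$. Let $O$ be optimal, and put $F^*=f(O)$ and $C^*=C(O)$. No lease cost or serving cost paid by $O$ exceeds $\Gamma$. So, for every grid system $\mathcal G$, the set $O^{\mathcal G}$ gives a feasible solution of the program in Phase 1. For the system supplied by Lemma 1, the optimal value satisfies

$$
LP\le\kappa F^*+\lambda wC^*.
$$

For a client $j$, take $\lceil Nx_{aj}\rceil$ copies of each eligible block $a$, and keep $m_j=\lceil N(1-z_j)\rceil$ of these copies. Each lies within distance $\Gamma$ of $j$, and their distances sum to at most $N\sum_ac_{aj}x_{aj}+M\Gamma$. Lemma 8 bounds the cost of $j$ in its $m_j$ best solutions. In each of the other $N-m_j\le Nz_j$ solutions, it pays at most $p_j$. In particular, every $C(S_h)$ is finite.

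All copies together cost at most $N\sum_af_ay_a+M\Gamma$. Summing over the clients and using (4), we obtain

$$
\mathbb E\Big[\frac1N\sum_{h=1}^N\big(f(S_h)+wC(S_h)\big)\Big]\le LP+\frac{\varepsilon\Gamma}3\le\kappa F^*+\lambda wC^*+\varepsilon\,OPT.
$$

The solution selected in Phase 3 is no worse than this average. By Lemma 2, the expected final cost is at most

$$
(\kappa+\ln(1/w))F^*+\Big(1+\frac{10}7w\Big)C^*+\varepsilon\,OPT.
$$

The numerical bounds follow from $\max\{\kappa,17/7\}<2.4427$, $\ln(1/0.83)<0.1864$ and $1+\frac{10}7\cdot0.83<2.186$. □

## 5 Discussions

We have lowered the approximation ratio of the RFLE from 3 to 2.641, and to 2.443 in expectation when the number of outliers is fixed.

We have not proved the ratio 2.443 for unbounded $q$. Lemma 8 also applies to clients that the linear program serves only in part. However, it then controls the number of rejected clients only on average over the $N$ solutions, and the cheap solutions may be the ones that reject too many.

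For arbitrary lease lengths, the ratio 2.443 comes from the alignment in Lemma 1, so a smaller serving factor in the rounding would not lower it. The UFLP is the case $T=K=1$ and $q=0$, and we know of no lower bound for facility leasing beyond the 1.463 inherited from it. It would be interesting to determine whether leasing is strictly harder to approximate.
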